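# On Manifold Detection: Minimax Thresholds Using Nested Hyper-caps and Osculating Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ points in the unit cube of $\mathbb R^d$, of which about $m$ lie on an unknown $k$-dimensional submanifold of smoothness $\alpha>1$ and the rest are uniform clutter. We determine, up to constant factors, how large $m$ must be for any test to notice the submanifold. With $c=d-k$, the answer is $n^{k/(k+\alpha c)}$ if $\alpha c>k$ and $\sqrt n$ if $\alpha c<k$. If $\alpha c=k$, it is $\sqrt n$ for non-integer $\alpha$ and $\sqrt n\,(\log n)^{-(c+1)/4}$ for even $\alpha$. In particular, the threshold for a surface of bounded curvature in $\mathbb R^3$ is $\sqrt{n/\log n}$. A logarithmic gap remains only when $\alpha=k/c$ is an odd integer. We also treat submanifolds of positive thickness, in clutter and in Gaussian noise, which answers a question of Arias-Castro, Candès, and Durand. The lower bounds come from a pyramid of random hyper-caps. The critical upper bound comes from osculating polynomials at one exceptional point.

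## 1. Introduction

Suppose that the manifold hypothesis holds for only a small part of a dataset, and that the rest has no structure. How small can this part be before it becomes invisible? The question arises, for example, when one looks for filaments and sheets in a galaxy catalog.

Arias-Castro, Donoho, Huo, and Tovey [4] showed that the largest number of clutter points on one submanifold has order $n^{k/(k+\alpha c)}$. Hence, detection is possible above this order. For planar curves with $1<\alpha\le2$, the paper [3] gives an adaptive algorithm and states that this order is optimal. For general dimensions and thickness $\eta$, the paper [5] attains $\max(n^{k/(k+\alpha c)},n\eta^c)$ and describes it as the best known rate. We know of no earlier matching lower bound for arbitrary tests when $k\ge2$.

Arias-Castro, Candès, and Durand [1] studied the same question for a signal on $N$ sensors in Gaussian noise. Their scan statistic succeeds when the signal strength is much larger than $\eta^{-k/(2\alpha)}$. For curves with $\alpha\ge 2$, they proved a lower bound which is smaller by a factor $(\log N)^{3/2}$. After their Proposition 3, they left open the extension to dimensions $k\ge2$.

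Here, we find the thresholds of both problems in all dimensions and codimensions, apart from the odd case mentioned in the abstract. This closes the gap for curves. It also shows that the known rates are not optimal for surfaces of bounded curvature in $\mathbb R^3$.

Our lower-bound construction resembles the idea of Ghojogh, Karray, and Crowley [9] that a submanifold can be led through a dataset by giving each point its own hyper-cap, determined by its nearest neighbors. Our caps, however, are random. No result of [9] is used.

Section 2 gives the definitions and the theorems. Section 3 constructs a random submanifold, and Section 4 establishes its geometrical characteristics. The lower and upper bounds are proved in Sections 5 and 6. Section 7 gives examples and discusses the scope, and Section 8 concludes.

## 2. Definitions and Background

### 2.1. Hölder Submanifolds

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. Fix $1\le k<d$, $c=d-k$, $\alpha>1$, and $\beta>0$. Constants $C$ may change between lines. They depend only on these parameters and on $C_0$ in Definition 3.

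**Definition 1 (Hölder submanifold, cf. [5]).** Let $\alpha_0=\lceil\alpha\rceil-1$. The class $\mathcal H$ consists of the maps $f:[0,1]^k\to[0,1]^c$ whose partial derivatives of orders $1,\dots,\alpha_0$ are bounded by $\beta$, those of order $\alpha_0$ being $(\alpha-\alpha_0)$-Hölder with constant $\beta$. Our submanifolds are the graphs of these maps. The case $\alpha=2$ is that of bounded curvature.

**Lemma 1 (Kolmogorov and Tikhomirov [10]).** *For $0<\delta\le1$, the class $\mathcal H$ has a $\delta$-net in the supremum norm with at most $\exp(C\delta^{-k/\alpha})$ elements.*

### 2.2. Two Detection Problems

**Definition 2 (Detection in clutter [3, 5]).** Let $0\le\eta\le1/10$ and $0<m\le n$. Let $\lambda$ be the uniform distribution on $[0,1]^d$, and let $\mu_f$ be uniform on
$$\{(x,z)\in[0,1]^d:\|z-f(x)\|\le\eta\}.$$
For $\eta=0$, this may mean either normalized surface measure or the law of $(x,f(x))$ with $x$ uniform. We observe $n$ independent points. Their law is $\lambda$ under the null hypothesis. Under the alternative, it is $(1-\frac mn)\lambda+\frac mn\mu_f$ for an unknown $f\in\mathcal H$. The *resolution* is
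$$h=\max\big(\eta^{1/\alpha},\,n^{-1/(k+\alpha c)}\big).$$

**Definition 3 (Detection in Gaussian noise [1]).** Let $0<\eta\le1/10$. Let $\mathbb V\subset[0,1]^d$ have $N$ nodes, and assume that every ball of radius $\eta$ centered in the cube contains between $N\eta^d/C_0$ and $C_0N\eta^d$ nodes. Let $\mathbb V_f$ be the set of nodes at distance less than $\eta$ from the graph of $f$.

We observe independent normal variables $X_v$, $v\in\mathbb V$, of variance one. Under the null hypothesis, all means are zero. Under the alternative, the means are $\Lambda|\mathbb V_f|^{-1/2}$ on $\mathbb V_f$ and zero elsewhere, for an unknown $f\in\mathcal H$. In this model, $\lambda$ and $\mu_f$ denote the uniform distributions on $\mathbb V$ and $\mathbb V_f$, and $h=\eta^{1/\alpha}$.

We call a problem *thick* if $h=\eta^{1/\alpha}$ and *thin* otherwise. For a subset $S$ of a unit cube, $S^\eta$ is the set of points of that cube within distance $\eta$ of some point of $S$.

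**Lemma 2.** *In both models, $\mu_f$ is carried by $\{\|z-f(x)\|\le C\eta\}$, and*
$$\lambda(S)\le C\operatorname{vol}(S^\eta),\qquad \mu_f(E^\eta\times\mathbb R^c)\ge\operatorname{vol}(E)/C\tag{1}$$
*for Borel sets $S\subset[0,1]^d$ and $E\subset[0,1]^k$. In the Gaussian model, $|\mathbb V_f|\asymp N\eta^c$.*

*Proof.* The first claim holds because $f$ is Lipschitz. In clutter, the $x$-marginal of $\mu_f$ has density between $1/C$ and $C$, which gives (1).

In the Gaussian model, the $\eta$-balls around the nodes of $S$ each meet $S^\eta$ in volume at least $\eta^d/C$, and they overlap at most $C_0N\eta^d$ times. This gives the first inequality, and hence $|\mathbb V_f|\le CN\eta^c$. Next, integrate over $x\in E$ the number of nodes in the $\eta$-ball around $(x,f(x))$. Each node is counted for a set of $x$ of volume at most $C\eta^k$. So at least $N\eta^c\operatorname{vol}(E)/C$ nodes of $\mathbb V_f$ lie over $E^\eta$. The remaining claims follow. ∎

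### 2.3. The Thresholds

**Definition 4 (Minimax risk).** The risk of a test is its false alarm probability plus the supremum over $f\in\mathcal H$ of its miss probability. The infimum over all tests is denoted by $\mathcal R$.

The *logarithmic case* is the case where $\alpha c=k$ and $\alpha$ is an integer. Put
$$\omega=\begin{cases}h^{\alpha c-k}&\text{if }\alpha c>k,\\ (\log(e/h))^{-(c+1)/2}&\text{in the logarithmic case},\\ 1&\text{otherwise.}\end{cases}$$
Note that $\omega\le h^{\alpha c-k}$ always holds.

**Theorem 1 (On clutter).** *For every $\gamma\in(0,1)$, there is a constant $C_\gamma$, independent of $n$, $m$, and $\eta$, such that:*

1. *If $m\le\sqrt{n\omega}/C_\gamma$, then $\mathcal R\ge1-\gamma$.*
2. *If $m\ge C_\gamma\sqrt{n\omega}$, then $\mathcal R\le\gamma$. In the logarithmic case, this part assumes that $\alpha$ is even.*

**Theorem 2 (On Gaussian noise).** *The same two statements hold in the Gaussian model, with $\Lambda$ in place of $m$ and $\sqrt{\omega/\eta^c}$ in place of $\sqrt{n\omega}$.*

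## 3. Random Submanifold Embedding

### 3.1. Main Idea

In [9], the caps are fitted after the data are seen. For a lower bound, the submanifold must be drawn first. We therefore place random caps at all positions and scales, and select one cap for each data point afterwards.

A cap smaller than the distance to the nearest neighbor can *lift* the point without moving the others. A cap as large as the distance to the second nearest neighbor can *tilt* about the nearest one. The extra freedom from tilting is what removes the logarithmic losses.

Multiscale priors were used for detecting paths in [2], following [6]. Proposition 4 below is a form of Berman's local nondeterminism [7].

### 3.2. The Pyramid of Hyper-caps

Let $s_j=4^{-j}$, and let $J$ be the least integer with $s_J\le h^4/800$. Thus $J\asymp\log(e/h)$. At level $j\in\{0,\dots,J\}$, divide $[0,1]^k$ into cubes $Q$ of side $s_j$ with centers $x_Q$. Define the amplitude
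$$a(s)=\begin{cases}\min(s/h,h/s)^\epsilon&\text{if }\alpha c>k,\\ J^{-(c+1)/(2c)}&\text{in the logarithmic case},\\ s^{k/c-\alpha}&\text{otherwise,}\end{cases}$$
where $\epsilon=\epsilon(k,c,\alpha)>0$ is fixed in the proof of Lemma 4.

Fix a smooth function $\chi$ which equals one on $[-2,2]^k$ and vanishes outside $[-3,3]^k$. Let $\Xi=\{0,1,\dots,\lceil\alpha\rceil+1\}^k$. For each $Q$ and $\xi\in\Xi$, draw independent uniform vectors $v_{Q\xi},w_{Q\xi}\in[-1,1]^c$, and put
$$\ell_{Q\xi}(u)=v_{Q\xi}+\langle\xi,u\rangle w_{Q\xi}.$$
Starting from $f_{-1}\equiv(\frac12,\dots,\frac12)$, define
$$f_j(x)=f_{j-1}(x)+\kappa s_j^\alpha\sum_{Q\text{ at level }j}F_Q\Big(\frac{x-x_Q}{s_j}\Big),\qquad f=f_J,$$
where $\kappa$ is a small constant. Outside the logarithmic case, the hyper-cap is
$$F_Q=a(s_j)\,\chi\sum_{\xi}\ell_{Q\xi}.$$

### 3.3. Hyper-caps in the Logarithmic Case

Here, the derivatives of order $\alpha$ from all levels add up, so the preceding caps could only have amplitude $1/J$. We add larger caps whose derivatives are orthogonal to those already present. As in Nash's corrugations [12], their effect on the norm is only quadratic.

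Let $H=(H_1,\dots,H_c)$ be the tensor $D^\alpha f_{j-1}(x_Q)$ normalized to Euclidean norm one. If this derivative is zero, use a fixed symmetric tensor of norm one. For $\xi\in\Xi$, put
$$A_i=\langle H_i,D^\alpha\rangle,\qquad \nu_i=\langle H_i,\xi^{\otimes\alpha}\rangle,$$
$$\varphi(u)=\chi(u)\Big(\frac{\langle\xi,u\rangle^\alpha}{\alpha!}v_{Q\xi}+\frac{\langle\xi,u\rangle^{\alpha+1}}{(\alpha+1)!}w_{Q\xi}\Big).$$
Let $G_{Q\xi}$ have $i$-th coordinate $\sum_lA_l(\nu_l\varphi_i-\nu_i\varphi_l)$. The operators $A_i$ commute, so antisymmetry gives
$$\langle H,D^\alpha G_{Q\xi}\rangle=\sum_{i,l}A_iA_l(\nu_l\varphi_i-\nu_i\varphi_l)=0.\tag{2}$$
The hyper-cap is
$$F_Q=\sum_\xi\big(J^{-1}\chi\,\ell_{Q\xi}+J^{-1/2}G_{Q\xi}\big).$$

## 4. Geometrical Characteristics of the Random Submanifold

**Proposition 1 (On the core of a cap).** *For $\|u\|\le2$, we have $F_Q(u)=\sum_\xi M_{Q\xi}\ell_{Q\xi}(u)$, where the matrices $M_{Q\xi}$ depend only on coarser levels. For every unit vector $e$, some $\xi\in\Xi$ satisfies*
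$$|\langle\xi,e\rangle|\ge1/C,\qquad|\det M_{Q\xi}|\ge a(s_j)^c/C.$$

*Proof.* Only the logarithmic case needs an argument. Where $\chi=1$, we have $A_l\varphi=\nu_l\ell_{Q\xi}$. Hence
$$M_{Q\xi}=J^{-1}I+J^{-1/2}(|\nu|^2I-\nu\nu^\top),\qquad\det M_{Q\xi}\ge J^{-(c+1)/2}|\nu|^{2(c-1)}.$$
The polynomial map $\xi\mapsto\langle\xi,e\rangle\nu(\xi)$ is nonzero and has degree $\alpha+1$, so it cannot vanish on all of $\Xi$. By compactness in $(H,e)$, its maximum norm on $\Xi$ is at least $1/C$. Both factors are bounded above, so both are bounded below at a maximizer. ∎

**Proposition 2 (On smoothness).** *If $\kappa$ is a sufficiently small constant, then $f$ always belongs to $\mathcal H$ and takes values in $[\frac14,\frac34]^c$.*

*Proof.* Each point meets boundedly many caps per level. So level $j$ contributes at most $C\kappa s_j^{\alpha-l}$ to the derivatives of order $l\le\alpha_0$, and these bounds are summable.

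Outside the logarithmic case, the increment of $D^{\alpha_0}f$ over a distance $t$ is at most
$$C\kappa\sum_ja(s_j)s_j^{\alpha-\alpha_0}\min(1,t/s_j)\le C\kappa t^{\alpha-\alpha_0}.$$
Indeed, if $\alpha c\ne k$, then $\sum_ja(s_j)\le C$. If $\alpha c=k$, then $0<\alpha-\alpha_0<1$, and the sum splits into two geometric series.

In the logarithmic case, let $t_j=\sup|D^\alpha f_j|$. Level $j$ changes the derivative of order $\alpha$ by at most $C\kappa J^{-1/2}$. Also, $|D^{\alpha+1}f_{j-1}|\le C\kappa J^{-1/2}/s_j$. Thus, on the support of the cap of $Q$, the tensor $D^\alpha f_{j-1}$ is within $C\kappa J^{-1/2}$ of its value at $x_Q$. Expanding the square and using (2), we get
$$t_j^2\le t_{j-1}^2+C(\kappa t_{j-1}+\kappa^2)/J.$$
Hence $t_j^2+\kappa^2\le(1+C/J)(t_{j-1}^2+\kappa^2)$, and $t_J\le C\kappa$. ∎

**Proposition 3 (On locality).** *Change the coefficients of one cube $Q$ at level $j$ arbitrarily, keeping all others fixed. Then $f$ is unchanged where $\|x-x_Q\|\ge4s_j$. Where $\|x-x_Q\|\le s_j$, it changes only through the affine term of Proposition 1.*

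*Proof.* Caps interact only in the logarithmic case. There $\alpha\ge2$, so $D^\alpha f_j$ changes only in the shell $2s_j<\|x-x_Q\|<3s_j$. A cap at level $l>j$ changes only if $D^\alpha f_{l-1}$ changes at its center, and its support has radius $3s_l$. By induction, all changes of finer caps stay within distance $\sum_{l=j+1}^J3s_l<s_j$ of the shell. ∎

**Definition 5 (Neighbor distances).** Let $T=(x_1,\dots,x_p)$ be a tuple of distinct points of $[0,1]^k$. Let $r_T(x)\le R_T(x)$ be the two smallest entries of the list
$$\|x-x_1\|,\ \dots,\ \|x-x_p\|,\ 1,\ 1.$$
Both functions are 1-Lipschitz. With $T_q=(x_1,\dots,x_q)$, put $r_q=r_{T_{q-1}}(x_q)$ and $R_q=R_{T_{q-1}}(x_q)$.

**Proposition 4 (On unpredictability).** *Let $z_q=f(x_q)+\zeta_q$, where the $\zeta_q$ are independent and uniform on $[-\eta,\eta]^c$. For each $q$, choose one of*
$$\sigma_q=\eta\quad(\text{allowed if }\eta>0),\qquad\sigma_q=a(R_q)r_qR_q^{\alpha-1}\quad(\text{allowed if }R_q\ge h^4).$$
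*Then $(z_1,\dots,z_p)$ has a density bounded by $C^p\prod_q\sigma_q^{-c}$.*

*Proof.* We give each index a group of variables, called its *handle*. For the first choice of $\sigma_q$, the handle is $\zeta_q$. For the second, we select a cube $Q\ni x_q$ at a level $j$ as follows.

- *Lift.* If $r_q\ge R_q/40$, take $r_q/20<s_j\le r_q/5$. All earlier points are farther than $4s_j$ from $x_Q$.
- *Tilt.* If $r_q<R_q/40$, take $R_q/20<s_j\le R_q/5$. The nearest earlier point $y$ is within $s_j$ of $x_Q$, and the other earlier points are farther than $4s_j$.

In both cases, $s_j\asymp R_q$ and $j\le J$. A cube can lift only the first point within $4s_j$ of its center, and it can tilt only the second.

For every tilting cube, replace $v_{Q\xi}$ by the coordinate $v'_{Q\xi}=\ell_{Q\xi}((y-x_Q)/s_j)$. This is a bounded shear. Hence, the law of $(v',w)$ is at most $C$ times the uniform law on a fixed larger box. At a total cost of $C^p$, we may use these product laws. The handle of a lift is $(v_{Q\xi})_\xi$, or $(v'_{Q\xi})_\xi$ if it has been replaced. The handle of a tilt is $(w_{Q\xi})_\xi$.

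Fix all variables except the handle of $q$. By Proposition 3, this fixes $z_1,\dots,z_{q-1}$, and $z_q$ is an affine function of the handle. Its block indexed by $\xi$ is $\kappa s_j^\alpha M_{Q\xi}$ for a lift, and $\kappa s_j^{\alpha-1}\langle\xi,x_q-y\rangle M_{Q\xi}$ for a tilt. By Proposition 1, some block has absolute determinant at least $\sigma_q^c/C$. So the conditional density of $z_q$ is at most $C\sigma_q^{-c}$, which also holds for the handle $\zeta_q$. Averaging gives the same bound conditionally on $z_1,\dots,z_{q-1}$. Multiply these bounds. ∎

## 5. Induction on Neighbors and the Lower Bounds

### 5.1. A Scale-Invariant Integral

Fix $\theta$ with $\max(1/2,1/\alpha)<\theta<1$. Define
$$\pi_q=R_q^{-k}(R_q/r_q)^{\theta k},\qquad\pi(T)=\prod_q\pi_q,$$
$$\Gamma(T)=\sum_q\log\frac{R_q}{r_q},\qquad\Psi(T)=\int_{[0,1]^k}R_T(x)^{-k}dx.$$

**Lemma 3.** *We have $\Psi(T)\le C(1+p+\Gamma(T))$ with a constant depending only on $k$. Moreover,*
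$$\int_{[0,1]^{kp}}\pi(T)\,dT\le C^p\,p!.$$

*Proof.* Append a point $y$ to $T$, and write $r=r_T(y)$, $R=R_T(y)$, and $s=\|x-y\|$. If $R_T(x)$ changes, its new value is $\max(s,r_T(x))\ge\max(s,r/2)$. Its old value is at most $s+R$. So $\Psi$ increases by at most
$$C\int_0^\infty\big(\max(s,r/2)^{-k}-(s+R)^{-k}\big)s^{k-1}ds\le C\big(1+\log(R/r)\big).$$
Induction gives the first claim.

Fix $\theta'\in(\theta,1)$. We claim that
$$\int R_T^{-k}(R_T/r_T)^{\theta'k}dx\le C(\Psi(T)+p).$$
The region $r_T\ge R_T/4$ contributes at most $C\Psi(T)$. Elsewhere, the nearest point $y\in T$ satisfies $\|x-y\|\le R_T(y)$ and $R_T(x)\asymp R_T(y)$. Since $\theta'<1$, each $y$ contributes at most $C$. This proves the claim.

Put $\tau=(\theta'-\theta)k$. Integrating over $x_p,x_{p-1},\dots,x_1$ in turn gives
$$\int\frac{\pi(T)e^{\tau\Gamma(T)}}{\prod_{q=1}^p(q+\Gamma(T_{q-1}))}\,dT\le C^p.$$
The denominator is at most $(p+\Gamma(T))^p\le p!\,\tau^{-p}e^{\tau p+\tau\Gamma(T)}$. ∎

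### 5.2. Regular Tuples

**Definition 6 (Regular tuple).** In a thin problem, $T$ is *regular* if every subtuple $T'$, in its inherited order, satisfies $\pi(T')\le h^{-k|T'|}$. In a thick problem, all tuples are regular.

**Lemma 4.** *If $T$ is regular, then $(z_1,\dots,z_p)$ has a density bounded by $(C/\omega)^p\pi(T)$.*

*Proof.* We apply Proposition 4. In a thick problem, use $\sigma_q=\eta$ when $R_q<h$. This gives $\sigma_q^{-c}=h^{-\alpha c}\le\pi_q/\omega$. In a thin problem, regularity of pairs shows that all distances are at least $h^{2/\theta}\ge h^4$. Thus, the second choice of $\sigma_q$ is allowed for all remaining indices.

If $\alpha c\le k$, this choice gives $\sigma_q^{-c}\le C\omega^{-1}R_q^{-k}(R_q/r_q)^c\le C\pi_q/\omega$, and we are done.

Now let $\alpha c>k$ and $\alpha'=\alpha-\epsilon$. With the constant $C_1=C_1(k)$ of (4) below, fix $\epsilon$ so small that
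$$\alpha'c\ge k,\qquad\alpha'\theta-1\ge2\epsilon C_1.\tag{3}$$

In a thick problem with $R_q\ge h$, the two choices are $h^\alpha$ and $h^\alpha t$, where $t=(R_q/h)^{\alpha'}r_q/R_q$. The larger choice gives
$$\sigma_q^{-c}=h^{-\alpha c}\min(1,t^{-c})\le h^{-\alpha c}t^{-k/\alpha'}\le\pi_q/\omega.$$

It remains to treat a thin problem. Put $\Gamma_-=\sum_q\log^+(h/R_q)$ and $\Gamma_+=\sum_q\log^+(R_q/h)$. Regularity says that
$$Y:=k^{-1}\log(h^{kp}\pi(T))=\Gamma_--\Gamma_++\theta\Gamma\le0,$$
and the same holds for subtuples. We claim that
$$\Gamma_-(T)\le C_1(p+\Gamma(T)).\tag{4}$$

Let $T'$ consist of the points having another point of $T$ at distance less than $h$. If $R_q<h$, then $x_q$ and its two nearest predecessors belong to $T'$. Hence
$$\Gamma_-(T)=\Gamma_-(T')\le\Gamma_+(T')=\int_h^1\#\{q:R_q(T')>s\}\,\frac{ds}s.$$
The cubes of radius $s/2$ around the counted points cover no point three times. Each meets $[0,1]^k$ in volume at least $(s/2)^k$, and $R_T\le2s$ on each. So the count is at most $2(2/s)^k\operatorname{vol}\{R_T\le2s\}$. The integral is therefore at most $C(k)\Psi(T)$, and Lemma 3 gives (4).

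Finally, (3), (4), and $Y\le0$ give
$$\sum_q\log\frac{h^\alpha}{\sigma_q}=\alpha'Y-(\alpha'\theta-1)\Gamma+2\epsilon\Gamma_-\le\frac kcY+Cp.$$
Multiply by $c$ and exponentiate. ∎

### 5.3. Proofs of the Lower Bounds

We use the standard second moment method, with $f$ drawn as in Section 3. Suppose that $W$ is the density, relative to the null law, of a measure dominated by the averaged alternative. Then $\mathcal R\ge1-\mathbb E_0|W-1|$. So it suffices to make $\mathbb E_0W$ close to one and $\mathbb E_0W^2$ at most slightly larger than one.

*Proof of Theorem 1, part 1.* Let $I\subset\{1,\dots,n\}$ index the points drawn from $\mu_f$. It contains each index independently with probability $m/n$. Restrict $\mathbb E\mu_f^{\otimes p}$ to the event that the $x$-coordinates form a regular tuple. By Lemma 4, this measure has a density $g_p\le(C/\omega)^p\pi$, and $\int g_p\,dz\le C^p$. Lemma 3 gives
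$$\int g_p^2\le(C/\omega)^pp!.$$

Let $W=\mathbb E_I\,g_{|I|}(X_I)$, where $X_I$ lists the observations indexed by $I$. In a thick problem, $\mathbb E_0W=1$. In a thin problem, a union bound, Markov's inequality, and Lemma 3 give
$$1-\mathbb E_0W\le\sum_{p\ge1}\frac{m^p}{p!}\,C^ph^{kp}p!=\sum_{p\ge1}(Cmh^k)^p.$$
Here $mh^k\le m/\sqrt{n\omega}$, because $n=h^{-k-\alpha c}$.

Subtuples of regular tuples are regular. So integrating some points out of $g_{|I|}$ leaves at most the corresponding $g_p$. With $I'$ an independent copy of $I$, it follows that
$$\mathbb E_0W^2\le\sum_{p\ge0}\mathbb P(|I\cap I'|=p)\int g_p^2\le\sum_{p\ge0}\Big(\frac{Cm^2}{n\omega}\Big)^p.$$
We used $\mathbb P(|I\cap I'|=p)\le(m^2/n)^p/p!$. Taking $m/\sqrt{n\omega}$ small completes the proof. ∎

*Proof of Theorem 2, part 1.* Let $W$ be the averaged likelihood ratio, and let $f'$ be an independent copy of $f$. Then
$$\mathbb E_0W^2=\mathbb Ee^{\Lambda^2O},\qquad O=\frac{|\mathbb V_f\cap\mathbb V_{f'}|}{\sqrt{|\mathbb V_f||\mathbb V_{f'}|}}.$$
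By Lemma 2, $O\le C\operatorname{vol}\{x:\|f(x)-f'(x)\|\le C\eta\}$. Given $f'$, the event that all points of $T$ lie in this set forces $(z_q)$ into a box of volume $(C\eta^c)^p$. Lemmas 3 and 4 give $\mathbb EO^p\le(C\eta^c/\omega)^pp!$. Hence
$$\mathbb E_0W^2\le\sum_{p\ge0}(C\Lambda^2\eta^c/\omega)^p,$$
which is close to one when $\Lambda^2\eta^c/\omega$ is small. ∎

## 6. Osculating Polynomials and the Upper Bounds

### 6.1. Main Idea

In the logarithmic case, every scale carries a similar amount of evidence. We find one point of the submanifold where osculating polynomials fit unusually well at most of $J$ consecutive scales. The relative error is $J^{-1}$ in one normal direction and $J^{-1/2}$ in the others, exactly as in the caps of Section 3.3.

The point is found by a biased random walk. This adapts Bourgain's method for finding points of bounded radial variation [8], developed further in [11]. We prove the vector-valued statement that we need.

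In this section, $J\ge1$ is a new integer parameter. For $b,b',z\in\mathbb R^c$, define
$$|z|_b=J|\langle b,z\rangle|+\sqrt J\,|z|,\qquad\rho(b,b')=\big||b|^2-|b'|^2\big|+|b-b'|^2.$$
The Cauchy–Schwarz inequality and the identity $2\langle b,b'-b\rangle=|b'|^2-|b|^2-|b'-b|^2$ give
$$|z|_{b'}\le(1+\sqrt J|b-b'|)\,|z|_b,\qquad|b'-b|_b\le1+J\rho(b,b').\tag{5}$$
Let $y_i=2^{-i}y_0$, where $y_0\le1/8$ is a small constant.

### 6.2. Fitting Osculating Polynomials

**Proposition 5 (On osculation).** *Let $\alpha$ be even and $f\in\mathcal H$. There is a point $\bar x\in(y_J/k)\mathbb Z^k$ within $1/4$ of the center of the cube with the following property. For $0\le i\le J$, let $B_i$ be the ball of radius $y_i$ around $\bar x$. There are vectors $b_i$ with $1\le|b_i|\le C$, polynomial maps $p_i$ of degree at most $\alpha$, and numbers $K_i\ge1$ such that*
$$\operatorname*{avg}_{B_i}|f-p_i|_{b_i}\le K_iy_i^\alpha,\qquad1+\sqrt J|b_i-b_{i-1}|\le K_i\ \ (i\ge1),\qquad\sum_i\log K_i\le CJ.\tag{6}$$

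*Proof.* Multiply $f$ by a smooth cutoff, supported in the open cube, which equals one within $3/8$ of the center. Since $\alpha$ is even, $u=(-\Delta)^{\alpha/2}f$ is bounded by $C$ on $\mathbb R^k$. Add a constant vector to obtain a function $U$, bounded by $C$, whose first coordinate is at least one.

Let $P_y(x)\propto y(y^2+|x|^2)^{-(k+1)/2}$ be the Poisson kernel. It satisfies $P_y*P_{y'}=P_{y+y'}$ and
$$P_y(z-x)\le C(1+|x-x'|/y)^{k+1}P_{y'}(z-x')\quad\text{for }\tfrac14\le y'/y\le4.\tag{7}$$
Put $U_i=P_{y_i}*U$. Then $U_i=P_{y_{i+1}}*U_{i+1}$ and $1\le|U_i|\le C$.

*Step 1: the biased walk.* Let $X_0$ be the center of the cube. Given $X_i$, put $b_i=U_i(X_i)$, and let $\mathbb E'$ denote integration against $P_{y_{i+1}}(z-X_i)\,dz$. Write
$$\delta(z)=U_{i+1}(z)-b_i,\qquad g(z)=\langle b_i,\delta(z)\rangle,$$
so that $\mathbb E'g=0$. Draw $X_{i+1}$ from this kernel multiplied by
$$1+\tfrac14(\operatorname{sgn}g-\mathbb E'\operatorname{sgn}g)\in[\tfrac12,\tfrac32].$$
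Then
$$\mathbb E\big[|b_{i+1}|^2-|b_i|^2\mid X_i\big]\ge\tfrac12\mathbb E'(|g|+|\delta|^2)\ge\tfrac16\mathbb E[\rho(b_i,b_{i+1})\mid X_i].$$
Telescoping gives $\sum_{i\ge0}\mathbb E\rho(b_i,b_{i+1})\le C$.

Define
$$e_i=\sum_{l>i}4^{i-l}\int P_{y_i-y_l}(z-X_i)\,\rho(b_i,U_l(z))\,dz.$$
Given $X_i$, the density of $X_l$ is at least $2^{i-l}P_{y_i-y_l}(\cdot-X_i)$. Also, $\rho(b_i,b_l)\le(l-i)\sum_{j=i}^{l-1}\rho(b_j,b_{j+1})$. Therefore
$$\sum_i\mathbb Ee_i\le C\sum_{s\ge1}s^22^{-s}\le C.$$

*Step 2: choosing the point.* Since $\mathbb E|X_{i+1}-X_i|^{1/2}\le Cy_i^{1/2}$, the walk converges to a point $x_*$. The variables $D_i=1+|x_*-X_i|/y_i$ satisfy $\mathbb ED_i^{1/2}\le C$. Put
$$Z_i=D_i^{1/2}+Je_i+J|b_{i+1}-b_i|^2.$$
If $y_0$ is small, Markov's inequality gives an outcome with $|x_*-X_0|\le1/8$ and $\sum_{i\le J}Z_i\le CJ$. Fix this outcome, and choose a grid point $\bar x$ within $y_J$ of $x_*$.

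Let $\bar Z_i=\sum_{l\le i}2^{-(i-l)/(4k+8)}Z_l$. Then $\sum_{i\le J}\bar Z_i\le CJ$, and for $l\le i$,
$$1+\sqrt J|b_i-b_l|\le\sum_{j=l}^iZ_j\le2^{(i-l)/(4k+8)}\bar Z_i.\tag{8}$$

*Step 3: decomposing $f$.* For $l\ge1$, put
$$\psi_l=\frac1{(\alpha-1)!}\int_2^4t^{\alpha-1}P_{(t-1)y_l}\,dt,\qquad g_l=y_l^\alpha\,\psi_l*P_{y_l}*u.$$
We have $|D^s\psi_l|\le Cy_l^{-s}P_{y_l}$ for $s\le\alpha+1$. The remainder $g_0=f-\sum_{l\ge1}g_l$ has Fourier transform
$$\frac{\hat f(\xi)}{(\alpha-1)!}\int_{2y_0|\xi|}^\infty t^{\alpha-1}e^{-t}dt,$$
so $|D^{\alpha+1}g_0|\le C$. For $l\ge1$ and any vector $b$, the function $g_l$ differs from $y_l^\alpha\psi_l*(U_l-b)$ by a constant.

*Step 4: finer scales.* Let $l>i$. The uniform density on $B_i$ is at most $CP_{y_i}(\cdot-\bar x)$. By (7),
$$\operatorname*{avg}_{x\in B_i}P_{y_l}(z-x)\le CP_{y_i+y_l}(z-\bar x)\le CD_i^{k+1}P_{y_i-y_l}(z-X_i).$$
Using (5) and $\alpha\ge2$, we get
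$$\operatorname*{avg}_{B_i}\Big|\sum_{l>i}y_l^\alpha\psi_l*(U_l-b_i)\Big|_{b_i}\le Cy_i^\alpha D_i^{k+1}(1+Je_i)\le Cy_i^\alpha Z_i^{2k+3}.$$
Thus a constant vector approximates $\sum_{l>i}g_l$ with this error.

*Step 5: coarser scales.* Let $0\le l<i$ and $x\in B_i$, and let $\partial$ be a partial derivative of order $\alpha+1$. By (5) and (7),
$$|\partial g_{l+1}(x)|_{b_l}\le Cy_l^{-1}D_l^{k+1}\int P_{y_{l+1}}(z-X_l)\,|U_{l+1}(z)-b_l|_{b_l}\,dz\le Cy_l^{-1}Z_l^{2k+3}.$$
By (5) and (8), it follows that $|\partial g_{l+1}(x)|_{b_i}\le Cy_l^{-1}2^{(i-l)/2}\bar Z_i^{2k+4}$. So the Taylor polynomial of degree $\alpha$ of $g_{l+1}$ at $\bar x$ has error at most $Cy_i^\alpha2^{-(i-l)/2}\bar Z_i^{2k+4}$ on $B_i$, in the norm $|\cdot|_{b_i}$. For $g_0$, the error is at most $CJy_i^{\alpha+1}$.

Let $p_i$ be the sum of these Taylor polynomials and the constant from Step 4. Then (6) holds with $K_i=C(\bar Z_i^{2k+4}+J2^{-i})$. ∎

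### 6.3. Templates

**Proposition 6 (On templates).** *Assume that $\alpha c>k$, or that $\alpha c=k$ and $\alpha$ is even. Let $h$ be below a sufficiently small constant. In either model, there are $L\ge1$ and a family $\Phi$ of at most $e^{CL}$ nonnegative functions with*
$$\int\phi\,d\lambda\le\frac12,\qquad\int\phi^2d\lambda\le\frac{C\omega}L,\qquad\sup\phi\le\frac{C\sqrt{\omega h^{-k-\alpha c}}}L,$$
*such that every $f\in\mathcal H$ satisfies $\int\phi\,d\mu_f\ge1$ for some $\phi\in\Phi$.*

*Proof.* If $\alpha c>k$, take $L=h^{-k}$ and the indicators of $\{\|z-g(x)\|\le Ch^\alpha\}$, where $g$ runs over an $h^\alpha$-net of $\mathcal H$. Lemmas 1 and 2 give the claims.

Otherwise, take $L=J=\lfloor\frac12\log_2(1/h)\rfloor$. Then $\omega\asymp J^{-(c+1)/2}$ and $y_J\ge y_0h^{1/2}$. Also, $J\eta/y_J^\alpha\to0$ as $h\to0$. Apply Proposition 5 to each $f$.

*Rounding.* Move each $b_i$ to a nearest point of $(cJ)^{-1/2}\mathbb Z^c$, so that $|b_i|\ge1/2$. Write $[g]_i=y_i^{-\alpha}\operatorname{avg}_{B_i}|g|_{b_i}$. For each possible norm $[\cdot]_i$, fix a maximal 1-separated set of polynomial maps of degree at most $\alpha$, and move $p_i$ to a nearest element. By (5), the bounds (6) still hold after we multiply each $K_i$ by a constant and round it up to a power of two.

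*Counting.* There are $e^{CJ}$ possibilities for $\bar x$ and $(K_i)$. We have
$$[p_0]_0\le K_0+CJ,\qquad[p_i-p_{i-1}]_i\le CK_iK_{i-1}.$$
In a normed space of dimension $D$, a ball of radius $t$ contains at most $(2t+1)^D$ points of a 1-separated set. Hence, there are at most $(CJK_0)^C$ choices of $(b_0,p_0)$, and at most $(CK_iK_{i-1})^C$ choices of each later pair. By (6), the total number of rounded data is at most $e^{CJ}$.

*The template.* For a large constant $K$, at least $J/2$ indices $i<J$ have $K_i\le K$. Call them good, and define the disjoint plates
$$S_i=\{(x,z)\in[0,1]^d:x\in B_i\setminus B_{i+1},\ |z-p_i(x)|_{b_i}\le5Ky_i^\alpha\}.$$
For good $i$, we have $\operatorname{avg}_{B_i}|p_i-f(\bar x)|\le Cy_i$. By equivalence of norms on polynomials, $|Dp_i|\le C$ on the doubled ball $2B_i$. Hence, moving $(x,z)$ by $C\eta$ changes $|z-p_i(x)|_{b_i}$ by at most $CJ\eta\le y_i^\alpha$. The unit ball of $|\cdot|_{b_i}$ has volume at most $CJ^{-(c+1)/2}$. So (1) gives
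$$\lambda(S_i)\le C\omega y_i^{k+\alpha c}=C\omega y_i^{2k}.$$

Let $E$ be the set of points of $B_i\setminus B_{i+1}$ which are farther than $\eta$ from its boundary and satisfy $|f-p_i|_{b_i}\le4Ky_i^\alpha$. Markov's inequality gives $\operatorname{vol}(E)\ge\operatorname{vol}(B_i)/5$ for small $h$. The mass of $\mu_f$ over $E^\eta$ lies in $S_i$, so $\mu_f(S_i)\ge y_i^k/C$ by (1).

For a large constant $C'$, put
$$\phi=\frac{C'}J\sum_{i\text{ good}}y_i^{-k}\mathbf 1_{S_i}.$$
This function depends only on the rounded data. It satisfies $\int\phi\,d\mu_f\ge1$, $\int\phi\,d\lambda\le C/J$, $\int\phi^2d\lambda\le C\omega/J$, and $\sup\phi\le Ch^{-k/2}/J$. These imply the claims. ∎

### 6.4. Proofs of the Upper Bounds

Let $V$ and $B$ denote bounds for $\int\phi^2d\lambda$ and $\sup\phi$ over the family $\Phi$. In the cases of the theorems not covered by Proposition 6, we have $\omega\asymp1$.

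*Proof of Theorem 1, part 2.* Let $X_1,\dots,X_n$ be the observations. Reject the null hypothesis if
$$\sum_{i=1}^n\Big(\phi(X_i)-\int\phi\,d\lambda\Big)\ge\frac m4\quad\text{for some }\phi\in\Phi.$$
Under the null hypothesis, each sum has mean zero and variance at most $nV$. Under the alternative, choose $\phi$ with $t=\int\phi\,d\mu_f\ge1$. Its sum has mean at least $m/4+mt/4$ and variance at most $nV+mBt$. Bernstein's inequality gives
$$\mathcal R\le(|\Phi|+1)\exp\Big(-\frac{m^2}{40(nV+mB)}\Big).$$
In Proposition 6, $B\le C\sqrt{n\omega}/L$, because $h^{-k-\alpha c}\le n$. For $m=s\sqrt{n\omega}$ with $s\ge1$, the risk is thus at most $\exp(CL-sL/C)$. This is below $\gamma$ for large $s$.

In the remaining cases, use the indicators of $\{\|z-g(x)\|\le1/5\}$, where $g$ runs over a $1/10$-net of $\mathcal H$. These sets have volume at most $2/5$. The same estimate gives $\mathcal R\le Ce^{-m^2/(80n)}$. ∎

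*Proof of Theorem 2, part 2.* Each statistic $\sum_v\phi(v)X_v$ is normal with variance at most $NV$. Its null mean is zero. Under the alternative, one of them has mean at least $\Lambda|\mathbb V_f|^{1/2}\ge\Lambda\sqrt{N\eta^c}/C$. Reject if some statistic exceeds half of the last value. Then
$$\mathcal R\le(|\Phi|+1)\exp\big(-\Lambda^2\eta^c/(CV)\big).$$
Use Proposition 6 where it applies, and the single function $\phi\equiv1$ otherwise. ∎

## 7. Examples and Discussions

### 7.1. Submanifolds of Bounded Curvature

For $\alpha=2$, the theorems cover every pair $(k,d)$. The table lists orders of magnitude, with $\eta=0$ in the clutter model.

| $(k,d)$ | Earlier sufficient $m$ [4, 5] | Threshold for $m$ | Threshold for $\Lambda$ |
|---|---|---|---|
| $(1,2)$ | $n^{1/3}$ | $n^{1/3}$ | $\eta^{-1/4}$ |
| $(2,3)$ | $n^{1/2}$ | $(n/\log n)^{1/2}$ | $(\eta\log(1/\eta))^{-1/2}$ |
| $(2,4)$ | $n^{1/3}$ | $n^{1/3}$ | $\eta^{-1/2}$ |
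| $(3,4)$ | $n^{3/5}$ | $n^{1/2}$ | $\eta^{-1/2}$ |
| $(4,6)$ | $n^{1/2}$ | $n^{1/2}(\log n)^{-3/4}$ | $\eta^{-1}(\log(1/\eta))^{-3/4}$ |

The second row separates interpolation from detection. Some surface of bounded curvature passes through order $\sqrt n$ points of pure clutter. Nevertheless, a planted surface with only order $\sqrt{n/\log n}$ points can be detected.

### 7.2. Discussion on the Scope

When $\alpha=k/c$ is odd, the operator $(-\Delta)^{\alpha/2}$ is nonlocal, and the function $u$ in Proposition 5 need not be bounded. In this case, our proofs only place the clutter threshold between $\sqrt{n\omega}$ and $\sqrt n$, and the Gaussian threshold between $\sqrt{\omega/\eta^c}$ and $\eta^{-c/2}$. We do not treat $\alpha\le1$. Our tests use the values of $\alpha$ and $\beta$, and we make no claim about their running time.

## 8. Conclusion

We determined the minimax thresholds for detecting a smooth submanifold in clutter and in Gaussian noise, including all dimensions and codimensions under bounded curvature. The lower bounds gave each point a hyper-cap which lifts it, or tilts it about its nearest neighbor. The critical upper bound followed osculating polynomials through all scales at one point. The odd critical case and the exact constants remain open.
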